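# A COMBINATORIAL STRONGLY POLYNOMIAL ALGORITHM FOR MINIMUM 0-EXTENSIONS OF ORIENTABLE MODULAR METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum 0-extension problem one is given a graph $G=(V,E)$ with nonnegative edge capacities and a metric $\mu$ on a set $T\subseteq V$. The other nodes are to be placed at elements of $T$ so as to minimize the capacity-weighted total length of the edges. Karzanov gave a combinatorial weakly polynomial algorithm for the path metric of $K_{2,r}$. He asked whether there is a combinatorial strongly polynomial one, and whether all minimizable metrics admit a combinatorial polynomial algorithm.

We answer both questions affirmatively. Our algorithm accepts any orientable modular metric as part of the input. This class contains the minimizable metrics, and the problem is known to be NP-hard for every metric outside it. The algorithm takes $|T|^{O(1)}|E|^5\log|E|$ steps and only adds, subtracts and compares numbers. We also obtain combinatorial strongly polynomial algorithms for the associated maximum multiflow problem when $\mu$ is minimizable, and for its integer version when $\mu$ is the path metric of $K_{2,r}$ and the capacities are inner Eulerian.

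## 1. Introduction

Let $G=(V,E)$ be an undirected graph with nonnegative rational *capacities* $c(e)$. Let $T\subseteq V$ be a set of *terminals*; the other nodes are *inner*. Let $\mu$ be a rational metric on $T$ with $\mu(s,t)>0$ for $s\ne t$. The main example is the path metric $\mathrm d^H$ of a connected graph $H$ on $T$.

A *location* is a map $x:V\to T$ with $x_t=t$ for all $t\in T$. It defines the *0-extension* $m_x(uv)=\mu(x_u,x_v)$ of $\mu$, and its *cost* is $c\cdot m_x=\sum_{e\in E}c(e)m_x(e)$. A *$T$-path* is a path joining two distinct terminals. A *multiflow* is a family of $T$-paths with nonnegative weights whose total on each edge $e$ is at most $c(e)$. Its *$\mu$-value* is the sum, over the paths, of the weight times the distance between the ends. We study three problems:

(1.1) Find a location of minimum cost (the *minimum 0-extension problem*);

(1.2) Find a multiflow of maximum $\mu$-value;

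(1.3) Find a multiflow of maximum $\mu$-value among those with integer weights.

Their optimal values $\tau,\nu^*,\nu$ satisfy $\tau\ge\nu^*\ge\nu$. The metric $\mu$ is *minimizable* if $\tau=\nu^*$ for all $G$ and $c$. An example is $\mu=\mathrm d^{K_{2,r}}$, for which (1.1) is called the *minimum $(2,r)$-metric problem*; we always take $r\ge2$. Integer capacities are *inner Eulerian* if their sum at every inner node is even.

**Theorem 1.1** [17]. *For $\mu=\mathrm d^{K_{2,r}}$ and inner Eulerian capacities, $\nu=\tau$.*

Karzanov [13] solved (1.1) for $K_{2,r}$, and (1.3) in the setting of Theorem 1.1, by a combinatorial algorithm whose time bound contains the factor $\log\max_e c(e)$. He extended the solution of (1.1) to graphs that he called sparse frames. In [13, Section 6] he asked for a combinatorial strongly polynomial algorithm for $K_{2,r}$, and for a combinatorial polynomial algorithm for arbitrary minimizable metrics.

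The complexity of (1.1) has since been classified. A metric is *modular* if for any three points $t_1,t_2,t_3$ there is a point $z$ with $\mu(t_i,z)+\mu(z,t_j)=\mu(t_i,t_j)$ for all $i<j$. Its *underlying graph* joins $s$ and $t$ when no third point $z$ satisfies $\mu(s,z)+\mu(z,t)=\mu(s,t)$. An orientation of a graph is *feasible* if in every 4-circuit $v_1v_2v_3v_4$, $v_1\to v_2$ implies $v_4\to v_3$. A modular metric whose underlying graph has a feasible orientation is *orientable modular*.

All minimizable metrics are orientable modular [14, 2]. Problem (1.1) is NP-hard for every metric that is not orientable modular [14, 15]. Hirai proved that for orientable modular metrics it is solvable in polynomial time [8], and even in strongly polynomial time [9]. Dvořák and Kolmogorov [6] improved and generalized his algorithm. These algorithms call a general linear programming solver.

Combinatorial algorithms are known for special classes, such as median metrics [4] and the class in [13]. The minimum $(2,r)$-metric problem is also a case of submodular minimization on a product of modular lattices, but the polynomial algorithms for that problem in [7, 20] use the ellipsoid method. To our knowledge, both questions of [13] have remained open.

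Following Iwata [10], we call an algorithm *fully combinatorial* if its only operations on numerical data are addition, subtraction and comparison. Our main result covers the whole tractable class.

**Theorem 1.2.** *There is a fully combinatorial algorithm which, given $G$, $c$ and an orientable modular metric $\mu$, solves (1.1) in $|T|^{O(1)}|E|^5\log|E|$ steps. Every number that it derives from the capacities is an integer combination of them, with coefficients bounded by a polynomial in $|E|$ and $|T|$.*

The algorithm calls no linear programming solver and uses no Gaussian elimination or Diophantine approximation. Linear programming duality appears only in its analysis.

For $K_{2,r}$ we give a second answer to the first question, in which the unit augmentation procedure of [13] does all the optimization.

**Theorem 1.3.** *The minimum $(2,r)$-metric problem reduces, by a fully combinatorial strongly polynomial procedure, to fewer than $|V|^2$ instances of (1.3) with the same metric. Each instance is an Eulerian multigraph on $V$ with unit capacities and $|V|^{O(1)}$ edges.*

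The multiflow part of the result of [13] is strengthened as follows.

**Theorem 1.4.** *(i) If $\mu$ is minimizable, then (1.2) is solvable in strongly polynomial time by edge splitting and $O(|V|^3|T|^3)$ calls to the algorithm of Theorem 1.2.*

*(ii) If $\mu=\mathrm d^{K_{2,r}}$ and $c$ is inner Eulerian, then (1.3) is solvable in the same way with $O(|V|^3)$ calls.*

Theorem 1.4 uses division. In (ii) it is only division of an integer by 2 or 4 with rounding down, which we count as one operation.

The proof of Theorem 1.2 starts from Hirai's reduction of (1.1) to minimization problems on products of semilattices. For each edge we keep a list of possible positions of its ends, and we shorten the lists until all remaining solutions are optimal. There are three ingredients.

(a) As long as the lists are closed under meets, the objective has a canonical expression. The size of its coefficients estimates how far from optimal the worst list entry is.

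(b) A price adjustment procedure with a fixed step, started from this expression, computes lower bounds accurate enough to refute an entry.

(c) The refuted entry can be chosen so that the lists stay closed under meets.

Using approximate solutions to discover constraints valid for all optima is an idea of Tardos [22]. Our lists play the role of the ring families in submodular function minimization [11, 5]. The procedure in (b) is a subgradient scheme of the kind used in dual decomposition [19], with the classical analysis of the relaxation method [1]. The new ingredients are (a) and (c), which make such a scheme exact and strongly polynomial.

Sections 2–4 prove Theorem 1.2. Theorems 1.3 and 1.4 are proved in Sections 5 and 6, and Section 7 contains remarks and questions.

We assume that $|T|,|E|\ge2$ and that $G$ has no loops or isolated inner nodes. For an edge $e=uv$ we write $x_e=(x_u,x_v)$. The symbol $[\mathcal A]$ is 1 if the assertion $\mathcal A$ holds and 0 otherwise, and $\chi^Q$ is the incidence vector of a path or edge $Q$.

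## 2. Reduction to semilattices

Properties (2.1)–(2.4) below are results of Hirai. Let $H$ be the underlying graph of $\mu$ and let $d=\mathrm d^H$. The metric $d$ is again orientable modular. By [8, Section 5] (see also [16]),

(2.1) a location that is optimal for $d$ is optimal for $\mu$.

So we may replace $\mu$ by $d$. A feasible orientation of $H$ is found by propagating directions across 4-circuits. It is acyclic, and it defines a partial order on $T$ whose intervals are modular lattices [8].

Let $T^*$ be the set of pairs $(p,q)$, $p\le q$, for which the lattice $[p,q]$ is complemented. Order $T^*$ by inclusion of these intervals. Let $\Gamma$ be its covering graph and let $d^*=\mathrm d^\Gamma$. These objects can be built in $|T|^{O(1)}$ steps. By [9, Section 2.3],

(2.2) $\Gamma$ is an oriented modular graph, and $d^*((p,q),(p',q'))=d(p,p')+d(q,q')$. Every interval of $T^*$ is a complemented modular lattice. For $a\in T^*$, the set $\{b:b\ge a\}$ is a meet-semilattice, and so is $\{b:b\le a\}$ with the reversed order.

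Let $X$ be the set of maps $x:V\to T^*$ with $x_t=(t,t)$ for $t\in T$, and put
$$F(x)=\sum_{uv\in E}c(uv)\,d^*(x_u,x_v).$$
An element of $X$ is a pair of locations, and $F$ is the sum of their costs. Every pair of equal locations lies in $X$. Hence $\min F=2\tau$, and either component of a minimizer solves (1.1).

The two *neighbourhoods* of $x\in X$ are $\{y\in X:y\ge x\}$ and $\{y\in X:y\le x\}$. The order is componentwise, and it is reversed in the second set. The steepest descent theorem ([9, Section 4]; see [6, Theorems 9, 10 and 12]) gives the following.

(2.3) Start from any $x\in X$, and repeatedly move to a minimizer of $F$ on the union of the two neighbourhoods, as long as $F$ decreases. This process ends at a minimizer of $F$ on $X$ after at most $\operatorname{diam}\Gamma+2\le2|T|$ iterations.

It therefore suffices to minimize $F$ on one neighbourhood $L$, which is fixed until the end of Section 4. It is a product of meet-semilattices $L_v$, $v\in V$, where $L_v$ is a singleton if $v$ is a terminal. Put
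$$L_{uv}=L_u\times L_v,\qquad \tau_0=\min_LF,\qquad N=|T|^4 .$$
Then $|L_e|\le N$. For $e=uv$ and $s,t\in L_e$ define $\rho_t(s)=d^*(s_u,t_u)+d^*(s_v,t_v)$. Thus $\rho_t(t)=0$, and $1\le\rho_t(s)\le N$ for $s\ne t$.

A *test function* is a function $\varphi(x)=F(x)+\delta\rho_t(x_e)$ on $L$, where $e\in E$, $t\in L_e$ and $\delta\ge0$. In particular, $F$ is a test function. We write $\varphi$ as a sum of one term $\varphi_e(x_e)$ for each edge.

The *basic relaxation* of $\varphi$ minimizes $\sum_e\sum_{s\in L_e}\lambda_e(s)\varphi_e(s)$. Its variables are probability distributions $\lambda_e$ on $L_e$ and $\xi_v$ on $L_v$ such that $\lambda_{uv}$ has marginals $\xi_u$ and $\xi_v$.

A test function and its terms are submodular in Hirai's sense [8, Section 4]. We need two consequences of this. The first is immediate from his definition. The second is [8, Theorem 3.9], which rests on the criterion of Thapper and Živný (see [18], and also [6, Theorems 9 and 11]).

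(2.4) Let $\varphi$ be a test function. For $x,y\in L$, the number $\varphi(x)+\varphi(y)-\varphi(x\wedge y)$ is at least some convex combination of values of $\varphi$ on $L$. The optimal value of the basic relaxation of $\varphi$ is $\min_L\varphi$.

**Statement 2.1.** *(i) $F(x\wedge y)-\tau_0\le(F(x)-\tau_0)+(F(y)-\tau_0)$ for all $x,y\in L$.*

*(ii) For every test function $\varphi$ there are functions $g_e\ge0$ on $L_e$ such that*
$$\varphi(x)=\min_L\varphi+\sum_{e\in E}g_e(x_e)\qquad\text{for all }x\in L.$$

**Proof.** Part (i) follows from the first assertion of (2.4).

For (ii), observe that the constraints $\xi_v\ge0$ of the basic relaxation are redundant. By duality there are functions $\theta_{e,v}$ on $L_v$, for $v\in e$, and numbers $\zeta_v$ such that
$$\theta_{e,u}(s_u)+\theta_{e,v}(s_v)\le\varphi_e(s)\quad(e=uv,\ s\in L_e),\qquad \sum_{e\ni v}\theta_{e,v}\equiv\zeta_v,\qquad\sum_v\zeta_v=\min_L\varphi .$$
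Take $g_e(s)=\varphi_e(s)-\theta_{e,u}(s_u)-\theta_{e,v}(s_v)$. ∎

The algorithm never computes these functions $g_e$.

## 3. Collecting like terms

For each edge $e$ we maintain a *list* $R_e\subseteq L_e$, initially equal to $L_e$. A pair $(e,t)$ with $t\in R_e$ is an *entry*. Put
$$D=\{x\in L:\ x_e\in R_e\text{ for all }e\in E\}.$$
The invariant is:

(3.1) each $R_e$ is closed under $\wedge$, and $D$ contains all minimizers of $F$ on $L$.

Thus $D$ is closed under $\wedge$ and has a least element $o$.

*Propagation.* Given $y\in L$, we can find the least element of $D$ above $y$, or learn that there is none. While some $y_e$ is not in $R_e$, replace it by the least element of $R_e$ above it, and report failure if there is no such element. Every $x\in D$ with $x\ge y$ stays above $y$ during this process, so the answer is correct. There are at most $N|V|$ replacements.

*Cleaning.* For each entry $(e,t)$, use propagation to find the least $x\in D$ with $x_e\ge t$. Some element of $D$ has $e$-component $t$ if and only if this $x$ exists and satisfies $x_e=t$. In that case denote it by $p(e,t)$. Once all entries have been examined, delete those that fail the test. This leaves $D$ unchanged and makes each $R_e$ the projection of $D$, so (3.1) is preserved.

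From now on the lists are assumed clean. Put $P_e=\{p(e,t):t\in R_e\}$ and $P=\bigcup_eP_e$. The map $p\mapsto p_e$ is a bijection from $P_e$ to $R_e$, and $o\in P_e$ for every $e$. By the definition of $p(e,t)$,
$$[x_e\ge p_e]=[x\ge p]\qquad\text{for }x\in D,\ p\in P_e. \tag{3.2}$$

Every function $g$ on $R_e$ has a unique expression
$$g(s)=\sum_{p\in P_e}w(p)\,[s\ge p_e].$$
Its *coefficients* $w(p)$ are computed from the bottom of $R_e$ upwards by subtractions. Set $\kappa=N^4$.

**Statement 3.1.** *If $|g|\le A$ on $R_e$, then $\sum_{p\in P_e}|w(p)|\le\kappa A$.*

**Proof.** We first show that the Möbius function $\omega$ of a finite complemented modular lattice $K$ satisfies $|\omega(0,1)|\le|K|^2$. Such a lattice is a direct product of two-element chains and projective geometries [3]. Both sides of the inequality are multiplicative, and it is trivial for a two-element chain.

A projective geometry of rank $k$ and order $q$ has $|\omega(0,1)|=q^{k(k-1)/2}$ (see [21]; for lines and planes this is a direct count). The number of its elements of rank $j=\lfloor k/2\rfloor$ is a Gaussian coefficient and is at least $q^{j(k-j)}$. Since $2j(k-j)\ge k(k-1)/2$, the inequality follows.

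By (2.2), all values of the Möbius function of $L_e$ are therefore at most $N^2$ in absolute value. Extend $g$ by zero to $L_e$. Möbius inversion gives
$$g(s)=\sum_{a\in L_e}w'(a)[s\ge a],\qquad\sum_a|w'(a)|\le N^4A.$$
On $R_e$, the function $[s\ge a]$ either vanishes or equals $[s\ge t]$, where $t$ is the least element of $R_e$ above $a$. So the coefficients $w(p)$ are sums of disjoint groups of the numbers $w'(a)$. ∎

Let $\varphi$ be any sum of edge terms. Expand each term, apply (3.2), and add the coefficients that belong to the same $p$. This gives
$$\varphi(x)=\sum_{p\in P}\widehat\varphi(p)\,[x\ge p]\qquad(x\in D). \tag{3.3}$$
The functions $[x\ge p]$, $p\in D$, are linearly independent on $D$, since their matrix is unitriangular. Therefore

(3.4) the numbers $\widehat\varphi(p)$ depend only on the restriction of $\varphi$ to $D$, and not on its division into edge terms.

Define
$$S=\sum_{p\in P-\{o\}}|\widehat F(p)|.$$
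The *excess* of an entry is
$$\operatorname{ex}(e,t)=\min\{F(x):x\in L,\ x_e=t\}-\tau_0 ,$$
where the minimum is over all of $L$. Let $\beta$ be the largest excess of an entry. The algorithm does not know $\beta$, but it can compute $S$.

**Lemma 3.2.** $\beta\le S\le\kappa|E|\beta$.

**Proof.** By (3.3), any two values of $F$ on $D$ differ by at most $S$. The set $D$ contains $p(e,t)$ and a minimizer of $F$. Hence $\operatorname{ex}(e,t)\le S$ for every entry.

Next take the functions $g_e$ of Statement 2.1(ii) for $\varphi=F$. They are nonnegative, so $g_e(t)\le F(x)-\tau_0$ for every $x\in L$ with $x_e=t$. Thus $0\le g_e\le\beta$ on $R_e$. By (3.4), for $p\ne o$ the number $\widehat F(p)$ is the sum of the coefficients of the $g_e$ at $p$. Statement 3.1 now gives the second inequality. ∎

Call an entry $(e,t)$ *irreducible* if $t$ is not the meet of two elements of $R_e-\{t\}$. Deleting such an entry leaves $R_e$ closed under $\wedge$.

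**Lemma 3.3.** *If all irreducible entries have excess at most $\alpha$, then $\beta\le N\alpha$.*

**Proof.** By downward induction in $R_e$, each $t\in R_e$ is a meet of irreducible elements of $R_e$. There are at most $N$ of these. By Statement 2.1(i), $\operatorname{ex}(e,s\wedge s')\le\operatorname{ex}(e,s)+\operatorname{ex}(e,s')$, and the claim follows. ∎

## 4. Elimination method

Suppose we know a number $B>0$ with $B\ge\beta$. Put
$$\varepsilon=\frac{B}{4N},\qquad\eta=\frac{\varepsilon}{N|E|},\qquad I=64\kappa^2N^3|E|^2+1.$$
Let $\varphi$ be a test function with $\delta=0$ or $\delta=3\varepsilon$. We first describe how to estimate its minimum.

For each $p\in P$ choose an edge $e(p)$ with $p\in P_{e(p)}$, the *owner* of $p$. A *link* is a pair $(e,p)$ with $p\in P_e$ and $e\ne e(p)$. There are at most $N|E|$ links.

A vector $\pi$ of *prices* on the links divides each coefficient $\widehat\varphi(p)$ among the edges. For each link $(e,p)$ the edge $e$ receives $\pi(e,p)$, and the owner receives the remainder. Let $g^\pi_e$ be the function on $R_e$ with the coefficients received by $e$. By (3.2) and (3.3), $\sum_eg_e^\pi(x_e)=\varphi(x)$ on $D$. Hence
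$$b(\pi):=\sum_{e\in E}\min_{s\in R_e}g_e^\pi(s)\ \le\ \min_D\varphi . \tag{4.1}$$

*Price adjustment.* Start with $\pi=0$ and perform $I$ rounds. In each round, every edge $e$ chooses an element $s^e\in R_e$ minimizing $g^\pi_e$, and the value $b(\pi)$ is recorded. Say that $e$ *accepts* $p\in P_e$ if $s^e\ge p_e$. For each link $(e,p)$:

- raise its price by $\eta$ if $e$ accepts $p$ and the owner does not;
- lower its price by $\eta$ if the owner accepts $p$ and $e$ does not.

The output $\ell(\varphi)$ is the largest recorded value.

**Lemma 4.1.** $\min_L\varphi-\varepsilon\le\ell(\varphi)\le\min_D\varphi$.

**Proof.** The upper bound is (4.1). For the lower bound, take the functions $g_e$ of Statement 2.1(ii) for $\varphi$. For each entry $(e,s)$ there is an $x\in L$ with $x_e=s$ and $F(x)\le\tau_0+B$. Since $\min_L\varphi\ge\tau_0$, we get
$$0\le g_e(s)\le\varphi(x)-\min_L\varphi\le B+3\varepsilon N\le2B.$$

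For each link $(e,p)$, let $\pi^*(e,p)$ be the coefficient at $p$ of the restriction of $g_e$ to $R_e$. By (3.4), $g_e^{\pi^*}=g_e$ on $R_e$, except that the owner of $o$ also receives the constant $\min_L\varphi$. So $b(\pi^*)\ge\min_L\varphi$. By Statement 3.1, the Euclidean norm of $\pi^*$ satisfies
$$\|\pi^*\|^2\le|E|(2\kappa B)^2. \tag{4.2}$$

Consider a round in which $b(\pi)<\min_L\varphi-\varepsilon$. It replaces $\pi$ by $\pi+\eta z$, where
$$z(e,p)=[s^e\ge p_e]-[s^{e(p)}\ge p_{e(p)}].$$
By the definition of $g^\pi_e$,
$$b(\pi^*)\le\sum_eg_e^{\pi^*}(s^e)=b(\pi)+z\cdot(\pi^*-\pi),$$
so $z\cdot(\pi^*-\pi)>\varepsilon$. Also $\|z\|^2\le N|E|$. Therefore
$$\|\pi+\eta z-\pi^*\|^2\le\|\pi-\pi^*\|^2-2\eta\varepsilon+\eta^2N|E|=\|\pi-\pi^*\|^2-\frac{B^2}{16N^3|E|}.$$
By (4.2), this cannot happen in all $I$ rounds. ∎

The algorithm for minimizing $F$ on $L$ works in *stages*, each of which runs as follows.

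*Step 1.* Clean the lists and compute $S$. If $S=0$, output $o$ and stop. Otherwise put $B:=S$.

*Step 2.* With the current $B$, compute $\ell_0=\ell(F)$. For each irreducible entry $(e,t)$, compute $\ell_{e,t}=\ell(F+3\varepsilon\rho_t(x_e))$.

*Step 3.* If $\ell_{e,t}>\ell_0+\varepsilon$ for some irreducible entry, delete one such entry and start a new stage. Otherwise put $B:=B/2$ and return to Step 2.

**Lemma 4.2.** *The algorithm maintains (3.1) and the inequality $B\ge\beta$. Each stage executes Step 2 at most $1+\log_2(\kappa|E|)$ times. The output minimizes $F$ on $L$.*

**Proof.** After Step 1 we have $B\ge\beta$ by Lemma 3.2. Assume that both invariants hold at Step 2. Then $\tau_0-\varepsilon\le\ell_0\le\tau_0$ by Lemma 4.1.

Suppose that a minimizer $x$ of $F$ has $x_e=t$. Then $x\in D$, and the test function of $(e,t)$ takes the value $\tau_0$ at $x$. Hence $\ell_{e,t}\le\tau_0\le\ell_0+\varepsilon$, and $(e,t)$ is not deleted. Since the deleted entry is irreducible, (3.1) is preserved.

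Now suppose that Step 3 deletes nothing, and let $(e,t)$ be irreducible. Its test function is at least $\tau_0+\operatorname{ex}(e,t)$ when $x_e=t$, and at least $\tau_0+3\varepsilon$ otherwise. By Lemma 4.1,
$$\tau_0+\min\{\operatorname{ex}(e,t),3\varepsilon\}-\varepsilon\le\ell_{e,t}\le\ell_0+\varepsilon\le\tau_0+\varepsilon.$$
Thus $\operatorname{ex}(e,t)\le2\varepsilon$. Lemma 3.3 gives $\beta\le2N\varepsilon=B/2$, so halving $B$ preserves $B\ge\beta$.

Within a stage, $B$ starts at $S$ and stays at least $\beta\ge S/(\kappa|E|)$. This bounds the number of executions of Step 2. Finally, if $S=0$ then $F$ is constant on $D$, so $o$ is a minimizer by (3.1). ∎

**Proof of Theorem 1.2.** Every stage but the last deletes an entry, and no list becomes empty. So there are at most $N|E|$ stages. Step 1 takes $N^{O(1)}|E|^3$ operations. Step 2 makes at most $N|E|+1$ price adjustments, each consisting of $I$ rounds of $O(N^2|E|)$ operations. By Lemma 4.2, $F$ is minimized on $L$ in $N^{O(1)}|E|^5\log|E|$ steps. By (2.3), at most $4|T|$ neighbourhoods have to be treated.

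It remains to avoid the divisions. When $B=S/2^j$, we have $\eta=S/Z$ for the integer
$$Z=2^{j+2}N^2|E|\le4\kappa N^2|E|^2.$$
Carry out Steps 2 and 3 with all quantities multiplied by $Z$. Then $F$, $\eta$ and $\varepsilon$ become $ZF$, $S$ and $N|E|S$, which are obtained by additions.

By Statement 3.1, the numbers $\widehat F(p)$ and $S$ are integer combinations of the capacities with polynomially bounded coefficients. Each scaled price has the form $iS$ with $|i|\le I$. So all numbers that occur are such combinations. The coefficients do not grow from stage to stage, because only the lists are passed on. Finally, the values of $\mu$ are used only to construct $H$, which takes additions and comparisons. ∎

## 5. Reduction to unit capacities for $(2,r)$-metrics

In this section $\mu=d=\mathrm d^{K_{2,r}}$. Of the preceding sections we use only propagation. We combine the idea of [22] with the use, as in [13, Section 4], of small capacity functions built from paths. By adding edges of zero capacity we may assume that $G$ is complete. Let $n=|V|$ and $M=\binom n2$.

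Let $\{s_1,s_2\}$ be the part of size two. Regard $T$ as a modular lattice with bottom $s_1$, top $s_2$ and $r$ atoms, and let $\operatorname{rk}$ be its rank function. Then
$$d(a,b)=2\operatorname{rk}(a\vee b)-\operatorname{rk}a-\operatorname{rk}b .$$
A function $\psi$ on a lattice is *submodular* if $\psi(x)+\psi(y)\ge\psi(x\wedge y)+\psi(x\vee y)$, and is a *valuation* if equality always holds. The rank is an increasing valuation, so $d$ is submodular on $T\times T$. The locations form a modular lattice under the componentwise order.

A *constraint* $Q$ is of one of two types, each with a *slack* $\sigma_Q$:

- a simple $T$-path with ends $s,t$, with $\sigma_Q(x)=\chi^Q\cdot m_x-d(s,t)$;
- a single edge $e$, with $\sigma_Q(x)=m_x(e)$.

Every slack is a submodular function with integer values between $0$ and $2n$. We maintain a set $W$ of constraints, initially empty, such that

(5.1) the set $D=\{x:\sigma_Q(x)=0\text{ for all }Q\in W\}$ contains all optimal locations.

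As the zero set of a nonnegative submodular function, $D$ is a sublattice.

A path from $s$ to $t$ has zero slack if and only if each of its edges $uv$, taken in the direction of the path, satisfies
$$d(s,x_u)+d(x_u,x_v)+d(x_v,t)=d(s,t).$$
Each such condition defines a sublattice of $T\times T$, and so does the condition $x_u=x_v$. Hence propagation applies to $D$.

In particular, we can find a maximal chain $x^0<\dots<x^k$ of $D$. Start with the least element of $D$. Given $x^j$, compute, for each inner node $v$ and each $a>x^j_v$, the least $y\in D$ with $y\ge x^j$ and $y_v\ge a$, if it exists. Any minimal one among these elements covers $x^j$.

Let $E_0$ be the set of edges that lie in no member of $W$, and put
$$\psi(x)=\sum_{e\notin E_0}c(e)m_x(e),\qquad w=\max_j|\psi(x^j)-\psi(x^{j-1})|,\qquad\gamma=\max_{e\in E_0}c(e).$$
An empty maximum is taken to be zero.

**Statement 5.1.** *One can find capacities $h$ with $0\le h\le w$ such that $\psi(x)-h\cdot m_x$ is constant on $D$.*

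**Proof.** If a sum of submodular functions is constant on $D$, then each summand is a valuation on $D$. So $m_x(e)$ is a valuation on $D$ for each $e\notin E_0$, and hence so is $\psi$.

We use three standard facts about finite modular lattices [3]. A valuation has equal increments on projective prime intervals. Every prime interval is projective to one in any given maximal chain. The prime intervals that are not collapsed by a homomorphism onto a simple lattice are all projective to one another.

Process the inner nodes $v$ in turn. The chain projects onto a maximal chain of the lattice $D_v=\{x_v:x\in D\}$, and at most two of its steps change $x_v$. If there are such steps, we subtract from the current $\psi$ a valuation that depends only on $x_v$ and has the same increments at these steps. There are three cases.

(a) There is one step, with increment $\alpha$. Subtract $\alpha\operatorname{rk}x_v$ or $\frac\alpha2\operatorname{rk}x_v$, according as the step raises the rank of $x_v$ by one or by two.

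(b) There are two steps and $D_v$ has at least three atoms. Then $D_v$ is simple, so both increments have the same value $\alpha$. Subtract $\alpha\operatorname{rk}x_v$.

(c) There are two steps $s_1\to a\to s_2$, with increments $\alpha,\alpha'$, and $D_v\subseteq\{s_1,a,a',s_2\}$ for an atom $a'\ne a$. Subtract
$$\tfrac12(\alpha+\alpha')\operatorname{rk}x_v+\tfrac12(\alpha'-\alpha)\,d(x_v,a).$$

Each subtraction makes the increments at these steps zero and leaves the others unchanged. So all coefficients used are at most $w$ in absolute value. At the end we have a valuation that is constant on a maximal chain, and hence on $D$.

We have $\operatorname{rk}x_v=d(x_v,s_1)=2-d(x_v,s_2)$, and in case (c) also $d(x_v,a)=2-d(x_v,a')$. So, up to a constant, each subtracted function is a combination of distances from $x_v$ to distinct terminals, with coefficients in $[0,w]$. These coefficients define $h$. ∎

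**Proof of Theorem 1.3.** Let $c'$ be the sum of $h$ and the restriction of $c$ to $E_0$, and put $U=w+\gamma$. Then $0\le c'\le U$, and $(c-c')\cdot m_x$ is constant on $D$. If $U=0$, every element of $D$ is optimal and we stop. Otherwise put
$$Z=100n^3M^3,\qquad\varepsilon=U/Z,\qquad\widetilde c=2\Big\lfloor\frac{c'}{2\varepsilon}\Big\rfloor+(2MZ+2)\sum_{Q\in W}\chi^Q .$$
The rounded quotients are at most $Z$, so they can be found by additions and comparisons. The halves in Statement 5.1 are avoided by working with $2c'$.

Let $\Delta(x)$ and $\widetilde\Delta(x)$ be the amounts by which the cost of $x$ exceeds the optimum for $c$ and for $\widetilde c$, respectively. The first summand of $\widetilde c$ contributes between $0$ and $2MZ$ to the cost of any location. Therefore all locations optimal for $\widetilde c$ lie in $D$. On $D$, the function $(c-\varepsilon\widetilde c)\cdot m_x$ varies by at most $4\varepsilon M$. Both minima are attained in $D$, so
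$$|\widetilde\Delta(x)-\Delta(x)/\varepsilon|\le4M\qquad(x\in D). \tag{5.2}$$

All capacities $\widetilde c(e)$ are even. Replace each edge $e$ by $\widetilde c(e)$ parallel edges and solve (1.3). Decompose the flow between each pair of terminals into at most $M$ weighted simple paths of $G$, discarding circuits. Regard also each edge as a constraint, weighted by its unused capacity. This gives at most $n^2M$ constraints $Q_i$ with weights $\lambda_i\ge0$. By Theorem 1.1,
$$\widetilde c=\sum_i\lambda_i\chi^{Q_i},\qquad\widetilde\Delta(x)=\sum_i\lambda_i\sigma_{Q_i}(x). \tag{5.3}$$

Call $Q_i$ *heavy* if $\lambda_i>4M$. If $x$ is optimal for $c$, then $\widetilde\Delta(x)\le4M$ by (5.2). Slacks are nonnegative integers, so every heavy constraint has zero slack at $x$. Thus any heavy constraint can be added to $W$ without violating (5.1). We add one, chosen as follows, and repeat the whole construction.

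*Case 1: $\gamma\ge w/(4M)$.* Then $U\le5M\gamma$. An edge $e\in E_0$ with $c(e)=\gamma$ has
$$\widetilde c(e)\ge Z/(5M)-2>4M\cdot n^2M.$$
By (5.3), it lies in a heavy constraint. Adding this constraint makes $E_0$ smaller.

*Case 2: $\gamma<w/(4M)$.* The costs of some two consecutive elements of the chain differ by at least $w-2M\gamma\ge w/2\ge U/4$. By (5.2), the costlier one, $x$, has
$$\widetilde\Delta(x)\ge Z/4-4M>2n\cdot4M\cdot n^2M.$$
By (5.3), some heavy constraint has positive slack at $x$. A slack is an affine function of $m_x$. So adding this constraint lowers the affine dimension of $\{m_y:y\in D\}\subseteq\mathbb R^E$.

Each case occurs at most $M$ times. Hence (1.3) is solved at most $2M<n^2$ times. Also $|W|\le2M$ throughout, so $\widetilde c$ is bounded by a polynomial in $n$. ∎

Each of these unit capacity problems is solved, starting from the zero multiflow, by polynomially many augmentations from [13, Sections 2 and 3]. No capacity scaling is needed.

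## 6. Constructing multiflows

We derive Theorem 1.4 by the splitting-off method, which was applied to $K_{2,r}$ in [17]. We treat (i) and (ii) together and call (ii) the *integer case*. Assume that $G$ is complete and, after clearing denominators, that $c$ and $\mu$ are integral. Write $\tau(c)$ for the optimum of (1.1) with capacities $c$, and $\tau$ for its initial value.

A *fork* at an inner node $v$ is a vector $a=\chi^{uu'}-\chi^{uv}-\chi^{vu'}$, where $u,v,u'$ are distinct. Every 0-extension $m$ satisfies $a\cdot m\le0$. Call $\alpha$ *admissible* for $a$ if
$$0\le\alpha\le\min\{c(uv),c(vu')\},\qquad\tau(c+\alpha a)=\tau,$$
and, in the integer case, $\alpha$ is an integer. A *splitting* replaces $c$ by $c+\alpha a$ with the largest admissible $\alpha$. In the integer case it keeps $c$ inner Eulerian.

**Statement 6.1.** *The largest admissible $\alpha$ can be found by solving (1.1) at most $|T|^3+1$ times, and at most three times in the integer case.*

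**Proof.** Start with $\alpha=\min\{c(uv),c(vu')\}$ and find an optimal 0-extension $m$ for $c+\alpha a$. If its cost is $\tau$, stop. Otherwise $\delta=-a\cdot m$ is positive, because $c\cdot m\ge\tau$. Replace $\alpha$ by $(c\cdot m-\tau)/\delta$, rounded down in the integer case, and repeat. The number $\alpha$ decreases and remains an upper bound on all admissible values.

Suppose that a later iteration, with parameter $\alpha'$, produces $m'$ with the same $\delta$. The optimality of $m$ gives $c\cdot m'\ge c\cdot m$. Hence $c\cdot m'-\alpha'\delta\ge\tau$, and the process stops. There are at most $|T|^3$ possible values of $\delta$. For $K_{2,r}$ the only positive ones are 2 and 4. ∎

**Statement 6.2.** *After one splitting has been performed for every fork at $v$, at most one edge at $v$ has positive capacity.*

**Proof.** Let $c_2$ be the final capacity function, and let $c_1$ be the one just after a fork $a$ was treated. The difference $c_2-c_1$ is a nonnegative combination of forks at $v$. So $c_2\le c_1$ on the edges at $v$, and $(c_2+\alpha a)\cdot m\le(c_1+\alpha a)\cdot m$ for every 0-extension $m$. A positive $\alpha$ admissible for $a$ at $c_2$ would therefore be admissible at $c_1$, contradicting maximality. Hence no fork at $v$ has a positive admissible value at $c_2$.

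There is a multiflow for $c_2$ of $\mu$-value $\tau$ that consists of simple paths with positive weights. In the integer case it can be chosen integral, by Theorem 1.1. If one of its paths passed through $v$, shortcutting it at $v$ would show that its weight is admissible for the corresponding fork. So the multiflow avoids $v$. Then any two edges at $v$ of positive capacity would give a fork with a positive admissible value. ∎

**Proof of Theorem 1.4.** Treat all forks at an inner node $v$, and then delete $v$. By Statement 6.2 the deletion does not change $\tau$. In the integer case the remaining edge at $v$ has even capacity, so $c$ stays inner Eulerian. Continue with the next inner node.

After $O(|V|^3)$ splittings only terminals remain. The edges, each weighted by its capacity, now form a multiflow of $\mu$-value $\tau$.

Undo the splittings in reverse order. When a splitting by $\alpha$ is undone, the load of $uu'$ exceeds its restored capacity by at most $\alpha$. Reroute this surplus through $v$, dividing at most one path into two, and remove any circuits created. The result is a multiflow for the original capacities with $\mu$-value $\tau$ and $O(|V|^3)$ paths. It is integral in the integer case.

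Statement 6.1 bounds the number of calls. The total capacity never increases, and each splitting multiplies the common denominator of the capacities by an integer not exceeding $2\max\mu$. So all numbers have polynomial length. ∎

## 7. Concluding remarks and open questions

The integer multiflow demand problem with five terminals, under the parity condition, is solved by $O(|V|^3)$ minimum cut and minimum $(2,3)$-metric computations; see [12] and [13, Section 1]. By Theorem 1.2 or 1.3, all of these computations can now be done combinatorially in strongly polynomial time.

Sections 3 and 4 use only Statement 2.1, the bounds on $\rho_t$, and the fact that the intervals of each $L_e$ are complemented modular lattices. They do not need each term to have just two variables. These hypotheses also hold for a sum of finite-valued $k$-submodular functions given by their full tables. There each $L_v$ is a star, $\rho_t$ is a sum of distances in stars, and the basic relaxation is exact by [18]. Such sums can therefore also be minimized by a fully combinatorial strongly polynomial algorithm.

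We have not tried to optimize the time bounds, and the power of $|T|$ in Theorem 1.2 is large. Two questions remain. Can the minimum $(2,r)$-metric problem be solved combinatorially within the time of $O(|V|)$ maximum flow computations for fixed $r$? Does the reduction of Theorem 1.3 extend to every orientable modular metric, with the metric unchanged in the unit capacity instances of (1.1)?

## References

Section and theorem numbers in [6, 8, 9] refer to the arXiv versions.

[1] S. Agmon: The relaxation method for linear inequalities, *Canad. J. Math.,* **6** (1954), 382–392.

[2] H.-J. Bandelt, V. Chepoi, and A. V. Karzanov: A characterization of minimizable metrics in the multifacility location problem, *European J. Combinatorics,* **21** (2000), 715–725.

[3] G. Birkhoff: *Lattice Theory,* 3rd ed., Amer. Math. Soc., Providence, RI, 1967.

[4] V. Chepoi: A multifacility location problem on median spaces, *Discrete Applied Math.,* **64** (1996), 1–29.

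[5] D. Dadush, L. A. Végh, and G. Zambelli: Geometric rescaling algorithms for submodular function minimization, *Math. Oper. Res.,* **46** (2021), 1081–1108.

[6] M. Dvořák and V. Kolmogorov: Generalized minimum 0-extension problem and discrete convexity, *Math. Programming,* **209** (2025), 279–322; arXiv:2109.10203.

[7] S. Fujishige, T. Király, K. Makino, K. Takazawa, and S. Tanigawa: Minimizing submodular functions on diamonds via generalized fractional matroid matchings, *J. Combin. Theory Ser. B,* **157** (2022), 294–345.

[8] H. Hirai: Discrete convexity and polynomial solvability in minimum 0-extension problems, *Math. Programming,* **155** (2016), 1–55; arXiv:1405.4960.

[9] H. Hirai: L-convexity on graph structures, *J. Oper. Res. Soc. Japan,* **61** (2018), 71–109; arXiv:1610.02469.

[10] S. Iwata: A fully combinatorial algorithm for submodular function minimization, *J. Combin. Theory Ser. B,* **84** (2002), 203–212.

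[11] S. Iwata, L. Fleischer, and S. Fujishige: A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM,* **48** (2001), 761–777.

[12] A. V. Karzanov: Half-integral five-terminus flows, *Discrete Applied Math.,* **18** (1987), 263–278.

[13] A. V. Karzanov: A combinatorial algorithm for the minimum $(2,r)$-metric problem and some generalizations, *Combinatorica,* **18** (1998), 549–568.

[14] A. V. Karzanov: Minimum 0-extensions of graph metrics, *European J. Combinatorics,* **19** (1998), 71–101.

[15] A. V. Karzanov: Hard cases of the multifacility location problem, *Discrete Applied Math.,* **143** (2004), 368–373.

[16] A. V. Karzanov: How to uncross some modular metrics, arXiv:math/0004090, 2000.

[17] A. V. Karzanov and Y. Manoussakis: Minimum $(2,r)$-metrics and integer multiflows, *European J. Combinatorics,* **17** (1996), 223–232.

[18] V. Kolmogorov, J. Thapper, and S. Živný: The power of linear programming for general-valued CSPs, *SIAM J. Comput.,* **44** (2015), 1–36.

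[19] N. Komodakis, N. Paragios, and G. Tziritas: MRF energy minimization and beyond via dual decomposition, *IEEE Trans. Pattern Anal. Mach. Intell.,* **33** (2011), 531–552.

[20] R. Mizutani: A polynomial time algorithm for minimizing submodular functions on modular lattices, arXiv:2612.47210, 2026.

[21] G.-C. Rota: On the foundations of combinatorial theory I. Theory of Möbius functions, *Z. Wahrscheinlichkeitstheorie verw. Gebiete,* **2** (1964), 340–368.

[22] É. Tardos: A strongly polynomial minimum cost circulation algorithm, *Combinatorica,* **5** (1985), 247–255.
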